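\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{{\sf T}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inn}{int}

\begin{document}

\title{Reverse Kron Reduction of Multi-phase Planar Networks:\\
A Star--Triangle Calculus and the Three-phase Line Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse of Kron reduction for meshed multi-phase networks without shunts, whose line admittances are symmetric matrices that need not commute. The single-phase theory of planar networks rests on the star--triangle transformation, which fails for such lines. We restore it by placing a skew-symmetric parameter on each hidden node and each mesh. On a given critical circular planar graph, the resulting extended network is recovered from its Kron reduction by an explicit algorithm. Two generic circular planar networks have the same Kron reduction if and only if local moves carry them to the same extended network.

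We use this calculus to settle two questions about ordinary three-phase networks with $n$ measured nodes. The largest number of lines of a known graph whose generic admittances are determined up to finitely many possibilities is $\lfloor (n-1)(3n-2)/4\rfloor$, against $n(n-1)/2$ for one phase. The smallest number of lines, not necessarily passive, that realize a generic Kron-reduced matrix is $\lceil (n-1)(3n-2)/4\rceil$. Circular planar graphs attain both numbers.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and summary}

Voltages and currents at the measured nodes of a power network reveal only the Kron reduction $\bar Y$ of its admittance matrix $Y$. Low \cite{Low} asks when the map $Y\mapsto\bar Y$ can be inverted for an unbalanced multi-phase network, and how. He constructs the inverse for radial networks whose hidden nodes have degree at least three and whose lines are \emph{uniform}, meaning that all admittances are positive multiples of one matrix. Uniformity is useful because Kron reduction preserves it. He points out that, for general matrix admittances, it is unclear which structure Kron reduction preserves.

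The difficulty appears at a single hidden node. A star with symmetric admittances $y_1,y_2,y_3$ has a Kron reduction with off-diagonal blocks $-y_j(y_1+y_2+y_3)^{-1}y_k$. These blocks are usually not symmetric, so the star is not equivalent to any triangle of lines. In one phase, the star--triangle equivalence underlies a complete solution of the inverse problem for networks drawn in a disc with their measured nodes on the boundary \cite{CGV,CIM}. This paper finds the structure that replaces uniformity on such networks and develops the corresponding multi-phase theory.

\paragraph{Summary.}
Let $d$ be the number of phases and $n$ the number of measured nodes. We assume exact data, no shunts, and zero injections at hidden nodes. We enlarge the class of planar networks by giving every hidden node and every mesh $\binom d2$ additional parameters, locally a skew-symmetric matrix. We call these networks \emph{extended}. Ordinary networks are those whose new parameters vanish, and for $d=1$ nothing is added. There are three main results.
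\begin{enumerate}
\item \emph{Reverse Kron reduction} (Theorem \ref{thm:reverse}, any $d$). On a given critical circular planar graph, Algorithm 1 decides whether $\bar Y$ comes from an extended network, or from an ordinary one, and computes that network, which is unique. On a critical graph with $\binom n2$ lines, Kron reduction is a birational map from extended networks to the space of \emph{all} symmetric matrices with zero row-block sums.

\item \emph{Star--triangle calculus} (Theorem \ref{thm:calculus}, any $d$). Extended networks admit a birational star--triangle transformation. It satisfies the tetrahedron equation and agrees with the classical one on uniform lines. Two generic circular planar networks, ordinary or extended, have the same Kron reduction exactly when local moves carry them to the same extended network.

\item \emph{The three-phase line count} (Theorem \ref{thm:count}, $d=3$). Put
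\[
\theta_n:=\frac{(n-1)(3n-2)}4 .
\]
There is a circular planar graph with $\lfloor\theta_n\rfloor$ lines on which $\bar Y$ determines generic ordinary admittances up to finitely many possibilities. There is one with $\lceil\theta_n\rceil$ lines on which ordinary, not necessarily passive, networks realize a generic $\bar Y$. Both numbers are optimal among all graphs. There is also a circular planar graph with $\binom n2+\binom{\lfloor n/2\rfloor}2$ lines on which generic admittances are determined uniquely.
\end{enumerate}
With one phase, no graph with more than $\binom n2$ lines is identifiable, even up to finitely many possibilities. The third result says that coupling between three phases raises this limit by a factor tending to $3/2$. Its statement involves only ordinary networks, but its proof uses the extended ones throughout. A three-phase line has six parameters and a skew matrix has three, and we show that two skew parameters can be traded for one line.

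\paragraph{Organization and notation.}
Section \ref{sec:problem} states the problem and recalls the combinatorics of planar networks. Section \ref{sec:extended} defines extended networks. Sections \ref{sec:reverse}, \ref{sec:calculus} and \ref{sec:three} prove the three results in order.

All spaces and dimensions are complex, and all forms are bilinear. Open and dense refer to the Zariski topology unless we say otherwise. A property holds \emph{generically} if it holds on a dense open set. The few facts we need about rational maps are collected in Section \ref{sec:appendix}.

\subsection{Prior work}

\noindent\emph{Power networks.}
The tutorial \cite{DKC} surveys the identification of distribution grids. Kron reduction is analyzed in \cite{DB} for scalar weights, and its existence for polyphase networks in \cite{KP}. Radial networks with hidden nodes are recovered in \cite{YLAT} for one phase and in \cite{Low} for three. These two papers also recover the topology. Our uniqueness statements concern a given graph. From \cite{Low} we take the strategy of finding a structure that one reversible step preserves, although our step and our structure are different.

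\medskip\noindent\emph{Single-phase planar networks.}
Theorems \ref{thm:reverse} and \ref{thm:calculus} are multi-phase counterparts of results of Colin de Verdi\`ere, Gitler and Vertigan \cite{CGV} and of Curtis, Ingerman and Morrow \cite{CIM,CM}. Medial diagrams and the removal of boundary lines come from that work. Johnson \cite{Johnson} recovers arbitrary bijective scalar line laws on critical graphs without star--triangle moves. In view of his argument, we do not claim uniqueness for \emph{ordinary} networks on critical graphs as a new idea. The symplectic description of scalar networks is developed in \cite{LP,CGS,BGKT}, and their stratification by rank conditions in \cite{Lam}, following \cite{KLS}. Scalar alternating-current responses are characterized in \cite{MS,Rote}.

\medskip\noindent\emph{Matrix admittances.}
Guevara Vasquez et al.\ \cite{GV} study the inverse problem with symmetric matrix weights. They show that an injective Jacobian for the scalar problem gives an injective Jacobian for the matrix problem. This transfer cannot apply to a graph with more than $\binom n2$ lines. We know of no earlier determination of the multi-phase limit.

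\medskip\noindent\emph{Noncommutative local moves.}
The scalar star--triangle transformation is a form of the discrete BKP equation \cite{Kashaev96}. The more general quadrilateral lattices have noncommutative versions \cite{Doliwa,ABS}, and noncommutative tetrahedron maps are known \cite{DK}. If reciprocity is ignored, our move is the elementary cube of a Grassmannian net in \cite{ABS}. The issue is to find a reduction of that system that contains reciprocal electrical networks. Doliwa \cite{Doliwa} proves that the direct BKP reduction over a division ring is consistent only when the ring is commutative. We impose a different constraint, in which the cells carry variables. The matrix star--triangle relations of \cite{Kashaev26} belong to the different setting of lattice spin models. The form \eqref{eq:omega} below is the orthogonal analogue of the form used by Thomas \cite{Thomas} to describe the Maslov index.

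\section{Network identification problem}
\label{sec:problem}

\subsection{Admittance matrix $Y$ and Kron reduction $\bar Y$}

Let $G$ be a connected graph with line set $E$, in which parallel lines and loops are allowed. It has $n\ge2$ measured nodes. The other nodes are hidden and have zero current injection.

\begin{assumption}[Ordinary networks]
\label{ass:lines}
There are no shunts, and each line $e$ has an invertible symmetric admittance $y_e\in\C^{d\times d}$.
\end{assumption}

An ordinary network is \emph{passive} if $\operatorname{Re}y_e\succ0$ for all $e$. It is \emph{uniform} if $y_e=\mu_ey$ with $\mu_e>0$. The current on a line $e$ from $j$ to $k$ is $y_e(V_j-V_k)$. Summing these currents at each node defines $Y$. With the measured nodes listed first, the Kron reduction is
\[
\bar Y=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}.
\]
It exists for every passive network \cite{Low}. Passive networks form a nonempty Euclidean open set, so a generic property holds for almost all of them.

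The matrix $\bar Y$ lies in the space $\cY_n$ of symmetric $dn\times dn$ matrices whose $d\times d$ blocks satisfy $\sum_k\bar Y[j,k]=0$. We have
\begin{equation}
\label{eq:dim}
\dim\cY_n=\binom{d(n-1)+1}2=\binom n2\binom{d+1}2+\binom{n-1}2\binom d2 .
\end{equation}

\paragraph{Problem.}
Given $G$, decide which matrices in $\cY_n$ are Kron reductions of networks on $G$, and invert the map. Describe when networks on different graphs have the same Kron reduction. Determine how many lines $\bar Y$ can identify, and how many are needed to realize it.

\subsection{Graph structure: diagrams}

A \emph{diagram} $D$ is a finite family of curves in a disc, called \emph{strands}, with only transversal double crossings and with $2m$ distinct end points on the boundary circle. Every component of the union of the strands must reach the boundary. The crossings cut the strands into \emph{segments}. The strands cut the disc into \emph{cells}, which are colored alternately black and white. We label the end points counterclockwise by integers modulo $2m$, and \emph{arc $p$} runs from point $p-1$ to point $p$. The set of cells containing no arc is denoted by $\inn D$.

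A graph is \emph{circular planar} if it is drawn in a disc with exactly its measured nodes on the boundary, in the order $1,\dots,n$. Its medial diagram has $m=n$, one crossing for each line, one black cell for each node, and one white cell for each face. The diagrams whose strands have connected union are exactly the medial diagrams of connected graphs. For these, $\inn D$ consists of the hidden nodes and the meshes (the bounded faces of $G$). Euler's formula gives $|\inn D|=|E|-n+1$.

A diagram is \emph{reduced}, and its graph is \emph{critical}, if no strand is closed or crosses itself and no two strands cross twice. Its \emph{pairing} $\tau$ sends $p$ to the other end of the strand at $p$, represented by the integer with $p<\tau(p)<p+2m$. A reduced diagram is \emph{complete} if every two strands cross, that is, if $\tau(p)=p+m$. It then has $\binom m2$ crossings and $\binom{m-1}2$ interior cells.

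There are three local moves, each at an interior cell whose vertices are distinct crossings.
\begin{itemize}
\item A \emph{flip} moves one side of a triangular cell across the opposite crossing. It exchanges a star and a triangle.
\item A \emph{merge} shrinks a two-sided cell to one crossing. It is a series or parallel reduction.
\item A \emph{deletion} removes a one-sided cell and its crossing. It removes a hidden leaf or a loop.
\end{itemize}
In a reduced diagram, arc $p$ is a \emph{cap} if $\tau(p-1)=p$. That strand then crosses no other. Arc $p$ is a \emph{corner} if its cell is bounded by the arc and two segments that meet at a crossing. We use the following classical facts.

\begin{lemma}[\cite{CGV,CIM,CM}; see also \cite{Johnson}]
\label{lem:classical}
\leavevmode
\begin{enumerate}
\item A reduced diagram with at least two strands has a cap or a corner.
\item Reduced diagrams with the same pairing are related by flips.
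\item The diagram of a connected circular planar graph can be made reduced by flips, merges and deletions.
\end{enumerate}
\end{lemma}

\section{Extended networks}
\label{sec:extended}

In a planar network, every line current is the difference of the mesh currents on the two sides of the line. A state therefore assigns a voltage to each black cell and a mesh current to each white cell. We regard these as two quotients of one space of pairs (voltage, mesh current), and then allow the quotient to vary from cell to cell.

\subsection{The reciprocity form}

Let $W:=\C^d\oplus\C^d$, with the symmetric form
\[
\ip{(u,w)}{(u',w')}:=u^\T w'+w^\T u' .
\]
A \emph{null plane} is a $d$-dimensional subspace $L\subset W$ on which the form vanishes. The form pairs $W/L$ perfectly with $L$. The \emph{standard} null planes are
\[
L^\bullet:=\{(0,w)\}\ \text{ for black cells},\qquad L^\circ:=\{(u,0)\}\ \text{ for white cells}.
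\]
The null planes complementary to $L^\bullet$ are the graphs $\{(u,\omega u)\}$ with $\omega^\T=-\omega$, and the complements of any other null plane are described in the same way. Null planes form two families, each a smooth irreducible variety of dimension $\binom d2$. All complements of a given null plane lie in one family. For a cell or an arc we always use the family of the standard plane of its color.

A \emph{frame} is a cyclic sequence $\mathbf L=(L_1,\dots,L_{2m})$ of null planes, one on each arc, with $L_p\oplus L_{p+1}=W$. For $x\in\bigoplus_pW/L_p$, let $X_p(x)\in W$ be the unique vector that represents both $x_p$ and $x_{p+1}$. Then $X_p(x)-X_{p-1}(x)\in L_p$, so we may define
\begin{equation}
\label{eq:omega}
\Omega_{\mathbf L}(x,x'):=\sum_p\ip{x_p}{X_p(x')-X_{p-1}(x')} .
\end{equation}
This form is skew-symmetric. Indeed, write $X_p=X_p(x)$ and $X'_p=X_p(x')$. The $p$th term of $\Omega_{\mathbf L}(x,x')+\Omega_{\mathbf L}(x',x)$ is
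\[
\ip{X_p}{X'_p-X'_{p-1}}+\ip{X'_{p-1}}{X_p-X_{p-1}}=\ip{X_p}{X'_p}-\ip{X_{p-1}}{X'_{p-1}},
\]
and the sum telescopes. The kernel of $\Omega_{\mathbf L}$ consists of the \emph{constants}, the vectors whose entries are all represented by one $X\in W$. We call a maximal isotropic subspace a \emph{Lagrangian}. It contains the constants and has dimension $(m+1)d$.

On the standard frame, write $x=(V_1,J_1,\dots,V_m,J_m)$ and $I_j:=J_j-J_{j-1}$. Summation by parts gives
\[
\Omega(x,x')=\sum_j\bigl(V_j^\T I'_j-I_j^\T V'_j\bigr).
\]
Hence $\{I=\bar YV\}$ is a Lagrangian for each $\bar Y\in\cY_m$. This identifies $\cY_m$ with a dense open subset of the variety of Lagrangians on the standard frame.

\subsection{Networks and their responses}

\begin{definition}[Extended network]
An \emph{extended network} on a diagram $D$ consists of the following data.
\begin{enumerate}
\item A null plane $L_c$ for each cell $c$, such that the planes on the two sides of each segment are complementary.
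\item A \emph{line} at each crossing $e$. This is a Lagrangian $S_e$ on the frame formed by the four cells around $e$, given by an equation
\[
M_1x_1+M_2x_2+M_3x_3+M_4x_4=0
\]
in which the four maps $M_i$ to $\C^d$ are invertible.
\end{enumerate}
A \emph{state} assigns a value $x_c\in W/L_c$ to each cell and satisfies all the line equations. The \emph{response} is the frame on the arcs together with the space of boundary values of states.
\end{definition}

If the four planes at a crossing are standard, a line is exactly an equation $I_1=y(V_1-V_2)$ with $y$ symmetric and invertible. If all planes are standard, we therefore have an ordinary network. Its response is $\{I=\bar YV\}$ when $Y_{22}$ is invertible. Whenever an extended network has a response of this form, we call $\bar Y$ its Kron reduction.

For a set $F$ of cells, let $\cN(D,F)$ be the set of extended networks whose planes are standard outside $F$. We write $\cN(D)$ when $F$ contains every cell. The set $\cN(D,F)$ is open in a bundle of products of Lagrangian Grassmannians, whose base is open in a product of families of null planes. It is nonempty because it contains the ordinary networks. It is thus smooth and irreducible, and if $D$ has $|E|$ crossings then
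\begin{equation}
\label{eq:dimN}
\dim\cN(D,F)=\binom{d+1}2|E|+\binom d2|F| .
\end{equation}

\begin{lemma}[Reciprocity]
\label{lem:green}
The response of an extended network is isotropic.
\end{lemma}

\begin{proof}
Let $x,x'$ be states. Each segment $\sigma$ carries the vector $X'_\sigma\in W$ that represents the values of $x'$ on its two sides. Walk counterclockwise around a cell $c$. We pass from a segment $\sigma$ to the next segment $\sigma'$ either along an arc or at a crossing. The increments $X'_{\sigma'}-X'_\sigma$ lie in $L_c$ and sum to zero.

Pair these increments with $x_c$. An arc gives its term in the boundary form $\Omega_{\mathbf L}(x,x')$. A crossing $e$ gives minus a term in its own form $\Omega_e(x,x')$, since $\sigma'$ precedes $\sigma$ counterclockwise about $e$. Summing over $c$ yields $\Omega_{\mathbf L}(x,x')=\sum_e\Omega_e(x,x')=0$.
\end{proof}

\subsection{The type of a response}

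Let $\Lambda$ be a Lagrangian. For $p\le q<p+2m$, let $\Lambda(p,q)$ consist of the vectors in $\Lambda$ that vanish outside the arcs $p+1,\dots,q$.

\begin{definition}[Type]
The Lagrangian $\Lambda$ has \emph{type} $\tau$ if, for all such $p,q$,
\begin{equation}
\label{eq:type}
\dim\Lambda(p,q)=d\cdot\#\{r:\ p\le r<\tau(r)\le q\}.
\end{equation}
We write $\cR_\tau$ for the variety of pairs consisting of a frame and a Lagrangian of type $\tau$ on it.
\end{definition}

A Lagrangian has at most one type, because the numbers in \eqref{eq:type} determine $\tau$.

\begin{remark}[Rank conditions on $\bar Y$]
Let $\Lambda=\{I=\bar YV\}$, and suppose some white arc lies outside $p+1,\dots,q$. Let $P$ be the set of nodes in this interval, and $Q$ the set of nodes whose two neighboring white arcs lie outside it. Then $\dim\Lambda(p,q)=d|P|-\rank\bar Y[Q,P]$. So the type prescribes ranks of submatrices of $\bar Y$. The sibling test of \cite{Low}, which asks that two row blocks be proportional, is a rank condition of this kind.
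\end{remark}

A \emph{mode} at $p$ is a $d$-dimensional subspace $\Phi_p\subset\Lambda(p,\tau(p))$ on which the two end coordinates $x_{p+1}$ and $x_{\tau(p)}$ are both injective.

\begin{lemma}[Modes]
\label{lem:modes}
A Lagrangian has type $\tau$ if and only if it has a mode at every point.
\end{lemma}

\begin{proof}
If \eqref{eq:type} holds, the kernels of the two end coordinates both have codimension $d$ in $\Lambda(p,\tau(p))$. A common complement of these kernels is a mode.

For the converse we prove \eqref{eq:type} by induction on $q-p$, the case $q=p$ being trivial. If $\tau(p)\le q$, then $\Lambda(p,q)=\Phi_p\oplus\Lambda(p+1,q)$. If $\tau(p)>q$, take $x\in\Lambda(p,q)$ and $\phi\in\Phi_{\tau(p)}$. The vector $\phi$ vanishes on the arcs $p+1,\dots,q+1$, so
\[
0=\Omega(x,\phi)=-\ip{x_{p+1}}{X_p(\phi)} .
\]
Since $\phi_p$ is arbitrary, $X_p(\phi)$ ranges over $L_{p+1}$. Hence $x_{p+1}=0$ and $\Lambda(p,q)=\Lambda(p+1,q)$.
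\end{proof}

\section{Reverse Kron reduction on critical graphs}
\label{sec:reverse}

By Lemma \ref{lem:classical}, a reduced diagram is built from one strand by attaching caps and corners. We show that each attachment preserves the property of being a Lagrangian whose type is the current pairing, and that each can be reversed.

\subsection{Reversible step at a cap}

Let $m\ge2$ and let arc $p$ be a cap. Erasing its strand joins the arcs $p-1,p,p+1$ into one and gives a pairing $\tau'$. Let $\hat x$ denote $x$ with the entries $x_p,x_{p+1}$ omitted.

\begin{lemma}[Cap]
\label{lem:cap}
A subspace $\Lambda$ is a Lagrangian of type $\tau$ if and only if $L_{p-1}=L_{p+1}$ and
\[
\Lambda=\{x:\ x_{p-1}=x_{p+1},\ \hat x\in\Lambda'\}
\]
for a Lagrangian $\Lambda'$ of type $\tau'$.
\end{lemma}

\begin{proof}
If $L_{p-1}=L_{p+1}$ and $x_{p-1}=x_{p+1}$, then $X_{p-1}(x)=X_p(x)$. For two such vectors, \eqref{eq:omega} gives $\Omega(x,x')=\Omega(\hat x,\hat x')$.

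Suppose $\Lambda$ has type $\tau$. It contains every vector supported on arc $p$. Isotropy then gives $X_{p-1}(x)=X_p(x)$ for all $x\in\Lambda$. As $x$ ranges over the vectors supported on arc $p$, the two sides range over $L_{p-1}$ and $L_{p+1}$. So these planes coincide, and $x_{p-1}=x_{p+1}$ on $\Lambda$. Thus $\Lambda$ has the stated form, with $\Lambda'$ isotropic of dimension $md$. The modes at points other than $p-1,p$ restrict to modes of $\Lambda'$.

Conversely, the displayed space is isotropic of dimension $(m+1)d$. The modes of $\Lambda'$ extend to it with $x_p=0$. The vectors supported on arc $p$ form a mode at $p-1$, and the constants $X\in L_p$ form a mode at $p$.
\end{proof}

\subsection{Reversible step at a corner}

Let arc $p$ be a corner, with crossing $e$. Put $a:=\tau(p-1)$ and $b:=\tau(p)$. The two strands cross, so
\[
p<a<b<p-1+2m .
\]
Moving the boundary inward past $e$ gives a reduced diagram whose pairing has $\tau'(p)=a$ and $\tau'(p-1)=b$. Its arc $p$ lies in the fourth cell at $e$, which we denote by $*$.

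Let $\Lambda$ have type $\tau$. By \eqref{eq:type}, the coordinate $x_p$ is surjective on $\Lambda(p-1,a)$, and its kernel is $\Lambda(p,a)=\Lambda(p+1,a)$. So $x_p$ determines $x_{p+1}$ on this space. Together with the mirror image of this argument, this defines two linear maps $K^+,K^-$, the \emph{pivots}:
\begin{equation}
\label{eq:pivots}
\phi_{p+1}=K^+\phi_p\quad\text{for }\phi\in\Lambda(p-1,a),\qquad
\psi_{p-1}=K^-\psi_p\quad\text{for }\psi\in\Lambda(b,p+2m).
\end{equation}
When both are invertible, define
\begin{subequations}
\label{eq:peel}
\begin{align}
\ell(x_{p-1},x_p,x_{p+1})&:=x_p-(K^-)^{-1}x_{p-1}-(K^+)^{-1}x_{p+1},\\
L_*&:=\{X\in W:\ \ell(X,X,X)=0\},\\
S&:=\{(x_{p-1},x_p,x_{p+1},x_*):\ \ell(x_{p-1},x_p,x_{p+1})=\bar\ell(x_*)\},
\end{align}
\end{subequations}
where $\bar\ell:W/L_*\to W/L_p$ is induced by $X\mapsto\ell(X,X,X)$.

In the other direction, let $\mathbf L'$ be a frame obtained from $\mathbf L$ by replacing $L_p$ with some $L_*$. A line on $(L_{p-1},L_p,L_{p+1},L_*)$ has an equation
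\begin{equation}
\label{eq:line}
M_{p-1}x_{p-1}+M_px_p+M_{p+1}x_{p+1}+M_*x_*=0 .
\end{equation}
It defines an invertible change of coordinates that replaces $x_*$ by $x_p$. To \emph{attach} the line to a subspace $\Lambda'$ on $\mathbf L'$ is to apply this change of coordinates. Comparing terms in \eqref{eq:omega} gives
\begin{equation}
\label{eq:add}
\Omega_{\mathbf L}=\Omega_{\mathbf L'}+\Omega_e .
\end{equation}
Since $\Omega_e$ vanishes on the line, attachment and its inverse take Lagrangians to Lagrangians.

The next lemma is the main step. Its second part shows that reciprocity alone forces the uncovered cell to carry a null plane.

\begin{lemma}[Invariant structure]
\label{lem:corner}
\leavevmode
\begin{enumerate}
\item Attaching a line to a Lagrangian of type $\tau'$ gives a Lagrangian of type $\tau$ with invertible pivots. The plane $L_*$ and the line are recovered from it by \eqref{eq:peel}.
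\item Every Lagrangian of type $\tau$ with invertible pivots arises in this way.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a mode at a point other than $p-1,p,a,b$. Its interval contains all or none of the arcs $p-1,p,p+1$, so arc $p$ is not an end of it. It therefore remains a mode under the change of coordinates, in either direction. The modes at $a,b$ are mirror images of those at $p,p-1$. In both parts it is thus enough to check the modes at $p-1$ and $p$. All of these vanish on arc $p-1$.

\emph{Part 1.} Let $\Phi'_p$ and $\Phi'_{p-1}$ be modes of $\Lambda'$. They are supported on the arcs $p+1,\dots,a$ and $p,\dots,b$ respectively. On $\Phi'_p$ we have $x_*=0$, so $x_p=-M_p^{-1}M_{p+1}x_{p+1}$. Hence $\Phi'_p$ becomes a mode at $p-1$.

From each vector of $\Phi'_{p-1}$, subtract the unique vector of $\Phi'_p$ with the same $x_p$. This changes neither $x_*$ nor $x_b$. The difference has $x_p=0$ and $x_{p+1}=-M_{p+1}^{-1}M_*x_*$. These differences form a mode at $p$. By Lemma \ref{lem:modes}, the new Lagrangian has type $\tau$.

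The mode at $p-1$ and its mirror image give $K^\pm=-M_{p\pm1}^{-1}M_p$. So the pivots are invertible, and \eqref{eq:line} reads $\ell(x_{p-1},x_p,x_{p+1})=-M_p^{-1}M_*x_*$. The constants satisfy this equation. It follows that $L_*$ is the kernel in \eqref{eq:peel} and that $\bar\ell=-M_p^{-1}M_*$.

\emph{Part 2.} Take $\phi,\psi$ as in \eqref{eq:pivots}. The vector $\psi$ vanishes on the arcs $p+1,\dots,a+1$, so only the arcs $p$ and $p+1$ contribute to $\Omega(\phi,\psi)$. Representing $\phi_p$ and $\phi_{p+1}$ by $X_p(\phi)$, we obtain
\begin{equation}
\label{eq:key}
0=\Omega(\phi,\psi)=-\ip{X_p(\phi)}{X_{p-1}(\psi)} .
\end{equation}
On the arcs $p-1,p,p+1$, these vectors restrict to the triples $(0,\xi,K^+\xi)$ and $(K^-\eta,\eta,0)$, with $\xi,\eta$ arbitrary. Such triples span $\ker\ell$. So for $X\in L_*$ we can write $(X,X,X)=\phi+\psi$ on these three arcs.

\emph{The space $L_*$ is complementary to $L_{p\pm1}$.} Let $X\in L_*\cap L_{p-1}$. Then $K^-\eta=0$, so $\eta=0$ and $X=X_p(\phi)$. By \eqref{eq:key}, $\ip X{K^-\eta'}=0$ for every $\eta'$. Since $K^-$ is onto $W/L_{p-1}$, we get $X=0$. As $\dim L_*\ge d$, this proves $L_*\oplus L_{p-1}=W$. The mirror argument gives $L_*\oplus L_{p+1}=W$. In particular $\bar\ell$ is invertible.

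\emph{The space $L_*$ is a null plane.} For $X\in L_*$ and the corresponding $\phi,\psi$, put
\[
\alpha:=X_{p-1}(\phi)\in L_{p-1},\qquad
\beta:=X_p(\phi)-X_{p-1}(\phi)\in L_p,\qquad
\gamma:=X_p(\psi)\in L_{p+1}.
\]
We have $X=X_p(\phi)+X_p(\psi)=\alpha+\beta+\gamma$. Also $X_{p-1}(\psi)=X-X_{p-1}(\phi)=\beta+\gamma$. Each of $\alpha,\beta,\gamma$ is orthogonal to itself, so \eqref{eq:key} gives
\[
\ip XX=2\ip{\alpha+\beta}{\beta+\gamma}=2\ip{X_p(\phi)}{X_{p-1}(\psi)}=0 .
\]
The plane $L_*$ lies in the same family as $L_p$, since both are complementary to $L_{p-1}$.

\emph{The space $S$ is a line.} Its equation has four invertible coefficients, and $\dim S=3d$. It contains the constants and the two spaces
\[
S^+:=\{(0,\xi,K^+\xi,0)\},\qquad S^-:=\{(K^-\eta,\eta,0,0)\}.
\]
Each of $S^\pm$ is a complement to the constants in $S$, because $L_*\cap L_{p\mp1}=0$. The computation of \eqref{eq:key} applies unchanged to the frame at $e$ and gives the same right-hand side. Hence $\Omega_e(S^+,S^-)=0$. The constants lie in the kernel of $\Omega_e$, so $S$ is isotropic.

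\emph{The remainder has type $\tau'$.} Replace $x_p$ by $x_*$ using $S$. By \eqref{eq:add}, this turns $\Lambda$ into a Lagrangian $\Lambda'$. On $\Phi_{p-1}$ we have $x_*=0$ and $x_{p+1}=K^+x_p$, so it becomes a mode at $p$. On $\Phi_p$ we have $x_*=-\bar\ell^{-1}(K^+)^{-1}x_{p+1}$, so it becomes a mode at $p-1$. Lemma \ref{lem:modes} completes the proof.
\end{proof}

\subsection{Summary: Algorithm 1}

\paragraph{Algorithm 1: reverse Kron reduction.}
\begin{enumerate}
\item[] \textbf{Given}: a reduced diagram $D$ with pairing $\tau$, and a frame with a Lagrangian $\Lambda$, for example $\{I=\bar YV\}$.
\item[] \textbf{Initialize}: check \eqref{eq:type}, and reject if it fails.
\item[] \textbf{Iterate} until one strand remains:
\begin{enumerate}
\item[1.] If there is a cap, remove it by Lemma \ref{lem:cap}.
\item[2.] Otherwise choose a corner and compute its pivots. Reject if one is singular. If not, compute $L_*$ and $S$ from \eqref{eq:peel}, replace $x_p$ by $x_*$, and remove the crossing.
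\end{enumerate}
\item[] \textbf{Return}: the planes and lines encountered.
\end{enumerate}
With $m$ strands, the algorithm solves $O(m^2)$ linear systems of size $O(dm)$.

\begin{theorem}[Reverse Kron reduction]
\label{thm:reverse}
Let $d\ge1$, and let $D$ be a reduced diagram with pairing $\tau$.
\begin{enumerate}
\item The response map is an isomorphism of $\cN(D)$ onto an open subset of $\cR_\tau$. This subset consists of the inputs that Algorithm 1 accepts, and the algorithm computes the inverse.
\item If $D$ is complete with $n\ge2$ strands, Kron reduction is a birational map from $\cN(D,\inn D)$ to $\cY_n$.
\item Let $D$ be the diagram of a connected critical graph $G$. A matrix $\bar Y\in\cY_n$ is the Kron reduction of an ordinary network on $G$ if and only if Algorithm 1 accepts it and assigns the standard plane to each of the $|E|-n+1$ hidden nodes and meshes.
\end{enumerate}
\end{theorem}

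\begin{proof}
\emph{Part 1.} We use induction on the number of strands plus the number of crossings. For one strand, a network is just a frame, and the only Lagrangian is the whole space.

Otherwise, remove a cap or a corner to obtain $D'$. A network on $D$ consists of a network on $D'$, a plane $L_p$ complementary to its neighbors, and, for a corner, a line. Its response is obtained from the response on $D'$ as in Lemma \ref{lem:cap} or Lemma \ref{lem:corner}. These lemmas and the induction hypothesis show that the response map is a bijection onto the accepted inputs, and that the algorithm is its inverse.

Attachment is a regular map. On $\cR_\tau$ the spaces $\Lambda(p,q)$ have constant dimension, so they form vector bundles and the pivots are regular. Invertibility of the pivots is therefore an open condition, and \eqref{eq:peel} is regular where it holds. By induction, the accepted set is open and the inverse is regular on it.

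\emph{Part 2.} The response map is injective by part 1. By \eqref{eq:dim} and \eqref{eq:dimN}, its source has the same dimension as the irreducible variety of Lagrangians on the standard frame. It is therefore birational.

\emph{Part 3.} By part 1, the condition says exactly that $\{I=\bar YV\}$ is the response of an ordinary network on $G$. It remains to see that $Y_{22}$ is then invertible. A vector in $\ker Y_{22}$ gives a state with zero measured voltages, and hence with zero injections. After subtracting a constant mesh current, all its boundary values vanish. Removing caps and corners one at a time shows that the whole state vanishes.
\end{proof}

\section{Star--triangle calculus}
\label{sec:calculus}

A local move takes place in a small disc. The cells interior to that disc occur in no line equation outside it. Replacing its contents by a network with the same response therefore preserves the response of the whole network.

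\begin{theorem}[Local moves]
\label{thm:calculus}
Let $d\ge1$.
\begin{enumerate}
\item A flip $D\to D'$ induces a birational map $\cN(D)\dashrightarrow\cN(D')$. A merge or a deletion induces a rational map. Each map preserves the response and changes only the plane of the cell at which it acts and the lines at the vertices of that cell. Each is defined at every uniform network and is given there by the classical formula.
\item Any two sequences of flips between the same two reduced diagrams induce the same birational map.
\item For each connected circular planar graph $G$, with diagram $D$, there is a dense open set $U_G\subset\cN(D,\inn D)$ that contains all uniform networks and generic ordinary networks, and has the following properties. Every network in $U_G$ is carried by moves to an extended network on a critical graph. A network in $U_G$ and a network in $U_{G'}$, with the same measured nodes, have the same response if and only if moves carry them to the same extended network.
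\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Before and after a flip, the small disc contains a complete diagram with three strands. By Theorem \ref{thm:reverse}, the networks on these two diagrams are identified with two irreducible open subsets of the same variety $\cR_\tau$. A uniform star with admittances $\mu_jy$ has the same response as the uniform triangle with admittances $\mu_j\mu_k(\mu_1+\mu_2+\mu_3)^{-1}y$, and every uniform triangle arises in this way. So the two open sets meet, and their intersection is dense in each. The identity map on the intersection is the required birational map.

For a merge, let $x_0$ be the value on the two-sided cell. Let $x_1,\dots,x_4$ be the surrounding values, with $x_2,x_4$ across its two sides. The two line equations can be written as
\[
x_0=Ax_1+Bx_2+Cx_4,\qquad x_3=A'x_0+B'x_2+C'x_4 .
\]
Eliminating $x_0$ gives $x_3=A'Ax_1+(A'B+B')x_2+(A'C+C')x_4$. This space has dimension $3d$ and is isotropic by Lemma \ref{lem:green}. It is a line whenever its last two coefficients are invertible. For uniform lines it is the usual series or parallel combination, and this condition holds.

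For a deletion, the value on the one-sided cell occurs in just one equation, with an invertible coefficient. We may discard that value and that equation.

\emph{Part 2.} Both maps preserve the response, which determines the resulting network by Theorem \ref{thm:reverse}.

\emph{Part 3.} Use Lemma \ref{lem:classical} to reduce $D$, and let $\tau$ be the pairing obtained. For each of the finitely many reduced diagrams with pairing $\tau$, fix a sequence of moves from $D$ to it. Let $U_G$ be the set on which every step of all these sequences is defined. It is open, and by part 1 it contains the uniform networks. It is therefore dense in $\cN(D,\inn D)$ and meets the irreducible variety of ordinary networks in a dense open set.

Every response of a network in $U_G$ has type $\tau$. If networks in $U_G$ and $U_{G'}$ have the same response, their pairings therefore agree. Both can then be carried to the same reduced diagram, where they coincide by Theorem \ref{thm:reverse}. The converse holds because moves preserve the response.
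\end{proof}

For complete diagrams with four strands, part 2 equates two sequences of four flips. This is the functional tetrahedron equation, with variables on cells as well as on crossings.

\begin{example}[An ordinary star]
Give the mesh of a triangle the plane $\{(u,\omega u)\}$, with coordinate $x_*=w-\omega u$, and keep the other planes standard. The equation
\[
J_j-x_*=y_{j,j+1}(V_j-V_{j+1})+\tfrac12\omega(V_j+V_{j+1})
\]
is a line whenever $y_{j,j+1}$ is symmetric and $y_{j,j+1}+\frac12\omega$ is invertible. These three lines give $\bar Y[j,j+1]=-y_{j,j+1}+\frac12\omega$. Put $\sigma:=y_1+y_2+y_3$. The flip sends a generic ordinary star $(y_1,y_2,y_3)$ to
\[
y_{j,j+1}=\tfrac12\bigl(y_j\sigma^{-1}y_{j+1}+y_{j+1}\sigma^{-1}y_j\bigr),\qquad
\omega=y_{j+1}\sigma^{-1}y_j-y_j\sigma^{-1}y_{j+1}.
\]
The last expression does not depend on $j$, and it vanishes for uniform lines. Theorem \ref{thm:calculus} shows that later moves, which meet nonstandard planes on their boundary, create no further kind of parameter.
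\end{example}

\begin{remark}[Unknown graph]
Suppose $\bar Y$ comes from a network in $U_G$, and we know the circular order of the measured nodes but not $G$. We can read $\tau$ from \eqref{eq:type}, draw any reduced diagram with that pairing, and run Algorithm 1. By the definition of $U_G$ it accepts. It recovers the network up to local moves in polynomially many arithmetic operations.
\end{remark}

\section{Three-phase networks beyond critical graphs}
\label{sec:three}

From now on $d=3$. Equations \eqref{eq:dim} and \eqref{eq:dimN} become
\begin{equation}
\label{eq:dim3}
\dim\cY_n=6\theta_n,\qquad \theta_n=\binom n2+\frac12\binom{n-1}2,\qquad \dim\cN(D,F)=6|E|+3|F| .
\end{equation}

\begin{theorem}[Three-phase line count]
\label{thm:count}
Let $n\ge2$, and consider ordinary three-phase networks (Assumption \ref{ass:lines}) with $n$ measured nodes.
\begin{enumerate}
\item There is a circular planar graph with $\lfloor\theta_n\rfloor$ lines on which a generic network shares its Kron reduction with only finitely many others. On any graph with more lines, every network that has a Kron reduction shares it with infinitely many others.
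\item There is a circular planar graph with $\lceil\theta_n\rceil$ lines on which a generic matrix in $\cY_n$ is the Kron reduction of a network, not necessarily passive. A generic matrix in $\cY_n$ is not the Kron reduction of any network with fewer lines.
\item There is a circular planar graph with $\binom n2+\binom{\lfloor n/2\rfloor}2$ lines on which a generic network shares its Kron reduction with no other.
\end{enumerate}
\end{theorem}

The proof starts from the birational map of Theorem \ref{thm:reverse}. We take $F\subset\inn D$ and call its cells \emph{free}. We first find a local replacement that trades two free cells for one line. We then use flips to bring the free cells together in pairs.

\subsection{Basic idea: the bowtie}

We describe small diagrams on two parallel tracks by words. The letter $s$ is a crossing of the two tracks, and $R$ is a transversal curve that crosses both. A flip is $sR\leftrightarrow Rs$ and a merge is $ss\to s$.

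The isometry $(u,w)\mapsto(w,u)$ of $W$ exchanges the two colors, so we may choose either coloring when we study the response map of a word. With one coloring, $s(RRs)^g$ is the following graph. It has terminals $a_j,b_j$ joined by a line, for $0\le j\le g$. For $1\le j\le g$, it has a hidden node joined to $a_{j-1},b_{j-1},a_j,b_j$. We call the case $g=1$ the \emph{bowtie}. The word $sRs$ is a star with three terminals and one further line between two of them.

\begin{lemma}[Bowtie]
\label{lem:bowtie}
\leavevmode
\begin{enumerate}
\item The response map is injective on a dense open set of ordinary networks on $s(RRs)^g$.
\item Its fibers have dimension at most $3$ on a dense open set of ordinary networks on $sRs$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Consider one hidden node. Let $y_1,y_2$ join it to the left pair of terminals and $y_3,y_4$ to the right pair. Restrict to the open set where $y_1+y_2$, $y_3+y_4$ and $\sigma:=y_1+\dots+y_4$ are invertible. No other part of the graph contributes to the blocks
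\[
B_{ij}:=-\bar Y[i,j]=y_i\sigma^{-1}y_j,\qquad i\in\{1,2\},\ j\in\{3,4\}.
\]
Put $z:=(y_1+y_2)^{-1}$ and $z':=(y_3+y_4)^{-1}$. These blocks determine
\begin{equation}
\label{eq:bowtie}
z+z'=\Bigl(\sum_{i,j}B_{ij}\Bigr)^{-1},\qquad A:=y_1z=B_{13}(B_{13}+B_{23})^{-1},
\end{equation}
and likewise $A':=y_3z'$. Since $zA=zy_1z$ is symmetric, $z$ lies in the known linear space
\[
\mathcal C(A):=\{Z=Z^\T:\ ZA=A^\T Z\}.
\]
Similarly $z'\in\mathcal C(A')$. If $\mathcal C(A)\cap\mathcal C(A')=0$, the sum $z+z'$ determines $z$ and $z'$, and hence $y_1,\dots,y_4$.

This is an open condition, and we check that it can hold. Let $\Delta$ be diagonal with distinct entries in $(0,1)$, and let $H$ be real and invertible. Take $y_1=H\Delta H^\T$ and $y_2=HH^\T-y_1$, which are positive definite. Then $A=H\Delta H^{-1}$, and $Z\in\mathcal C(A)$ if and only if $H^\T ZH$ is diagonal. So $\mathcal C(A)$ has the basis $v_iv_i^\T$, where $v_1,v_2,v_3$ are the columns of $(H^\T)^{-1}$. Choose these columns to be $e_1,e_2,e_3$ on the left, and $e_1+e_2$, $e_1+e_3$, $e_2+e_3$ on the right. The six resulting matrices are linearly independent, as required.

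Thus every star is determined on a dense open set. The blocks $\bar Y[a_j,b_j]$ then give the remaining lines.

\emph{Part 2.} Let the additional line join terminals $1$ and $2$. Equation \eqref{eq:bowtie} still holds, with $y_4=0$. Generically $A$ has distinct eigenvalues, and then $\dim\mathcal C(A)=3$. The response and the choice of $z\in\mathcal C(A)$ determine all four lines.
\end{proof}

With one phase the bowtie has a one-dimensional ambiguity; see, e.g., \cite{NV}. The argument above needs $2d\le\binom{d+1}2$, which first holds at $d=3$.

\subsection{Trading free cells for lines}

We use three rules that turn a pair $(D,F)$ into a pair $(D^+,F^+)$. Cells not interior to the replaced word keep their status.
\begin{itemize}
\item[] \textbf{Rule A.} Flip a free triangle. The new triangle is free.
\item[] \textbf{Rule B.} Replace $RsR$, with both triangles free, by $sRRs$, with no interior cell free.
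\item[] \textbf{Rule C.} Replace $sR$, with its triangle free, by $sRs$, with no interior cell free.
\end{itemize}
Each rule keeps the union of the strands connected, so the result is again the diagram of a connected circular planar graph.

\begin{lemma}[Rules]
\label{lem:rules}
For each rule there is a dominant rational map $\cN(D^+,F^+)\dashrightarrow\cN(D,F)$ that preserves the response. For Rules A and B it is generically finite.
\end{lemma}

\begin{proof}
For Rule A, the flip and its inverse are defined at uniform networks and change no plane but that of the triangle. They therefore restrict to mutually inverse rational maps between the two varieties.

For Rule B, use the moves
\[
sRRs\to RsRs\to RssR\to RsR .
\]
Their composition is defined at uniform networks, and hence at generic ordinary ones. By \eqref{eq:dim3}, the source and target have the same dimension. Consider the fiber through a generic ordinary network. Any network in this fiber has standard planes outside the interior of the bowtie, since the moves do not change them. Its planes inside are standard by the definition of $F^+$. It also has the same lines outside the bowtie, and its bowtie has the same response. By Lemma \ref{lem:bowtie}, the given network is isolated in its fiber. So the map is dominant and generically finite (Section \ref{sec:appendix}).

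For Rule C, use $sRs\to ssR\to sR$. The dimension of the source exceeds that of the target by $3$. The same argument shows that the fiber has dimension at most $3$ at a generic ordinary network. So the map is dominant.
\end{proof}

\subsection{Pairing the free cells (Algorithm 2)}

A \emph{core of order $m$} is a subdisc in which the diagram is complete with $m$ strands and every interior cell is free. By Lemma \ref{lem:classical}, Rule A can turn a core into any other complete diagram of the same order. The pairing of a complete diagram is invariant under rotation. In particular, we can put a corner at any prescribed arc of a core.

For $m\ge3$ we use the following \emph{normal form}. Draw $k:=m-2$ horizontal wires. Two vertical strands cross all the wires, and cross each other at a point $o$ above wire $1$. Further to the right, the wires cross pairwise inside a core $T$ of order $k$. For $m=5$ the picture is:
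\begin{center}
\begin{minipage}{0.6\textwidth}
\begin{verbatim}
            \ /
             o
            / \
           | t |        +-------+
wire 1  ---+---+--------|       |---
           |q_1|  r_1   |       |
wire 2  ---+---+--------|   T   |---
           |q_2|  r_2   |       |
wire 3  ---+---+--------|       |---
           |   |        +-------+
\end{verbatim}
\end{minipage}
\end{center}
\emph{Gap $i$} lies between wires $i$ and $i+1$. Besides the interior cells of $T$, the interior cells of the core are the triangle $t$ and two cells $q_i,r_i$ in each gap, $1\le i<k$.

\paragraph{Clearing gap $i$.}
Rearrange $T$ so that it has a corner facing $r_i$, with crossing $s$. Gap $i$ now reads $RRs$, and $r_i$ is a free triangle. Apply Rule A and then Rule B:
\[
RRs\ \to\ RsR\ \to\ sRRs .
\]
Rule B applies because its two triangles are the flipped cell and the cell $q_i$. Regard the final $s$ as part of $T$, which is then again a core of order $k$.

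Apart from rearranging $T$, the net effect is to add one crossing to the left of the verticals and to make $q_i$ and $r_i$ non-free. The new cell on the left is not free. The other gaps and the triangle $t$ are as before, so the gaps can be cleared one after another.

\paragraph{Algorithm 2: shrinking a core.}
\begin{enumerate}
\item[] \textbf{Given}: a pair whose free cells are exactly the interior cells of a core of order $m\ge5$.
\item[] \textbf{Step 1}: Put the core in normal form and clear gaps $2,\dots,k-1$. The free cells not interior to $T$ are now $t,q_1,r_1$.
\item[] \textbf{Step 2}: Read the strip between the verticals downward, with wires $1$ and $2$ as the transversals. It begins with $sRR$, whose interior cells are $t$ and $q_1$. Apply Rules A and B:
\[
sRR\ \to\ RsR\ \to\ sRRs .
\]
The only free cell not interior to $T$ is now $r_1$. Outside $T$ it still has just two vertices, the crossings of the right vertical with wires $1$ and $2$.
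\item[] \textbf{Step 3}: The core $T$ has order $m-2\ge3$. Put it in normal form, with crossing $o'$, triangle $t'$ and inner core $T'$. Choose the rotation in which the corner at $o'$ faces $r_1$. Clear all gaps of this normal form.
\item[] \textbf{Step 4}: The cells $r_1$ and $t'$ are now free triangles, opposite each other at $o'$. They have no other common vertex, since the other two vertices of $r_1$ lie outside $T$. They therefore form a word $RsR$. Apply Rule B.
\item[] \textbf{Return}: a pair whose free cells are exactly the interior cells of $T'$, a core of order $m-4$.
\end{enumerate}
Cores of order $1$ and $2$ have no interior cells. Repeating Algorithm 2 therefore removes all free cells of a core of order $m\equiv1,2\pmod4$. It uses only Rules A and B and acts only inside that core.

\begin{proof}[Proof of Theorem \ref{thm:count}]
\emph{The two bounds.} Ordinary networks on a graph form a variety of dimension $6|E|$, and $\dim\cY_n=6\theta_n$. If $|E|>\theta_n$, every nonempty fiber of Kron reduction has positive dimension. If $|E|<\theta_n$, its image lies in a proper subvariety of $\cY_n$, and there are only finitely many connected graphs with so few lines.

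\emph{The graphs in parts 1 and 2.} Start with a complete diagram $D_0$ with $n$ strands. It has $\binom n2$ crossings and $\binom{n-1}2$ interior cells. By Theorem \ref{thm:reverse}, the response map is injective on $\cN(D_0,F)$ for every $F\subset\inn D_0$. It is dominant when $F=\inn D_0$.

Suppose $n\equiv1,2\pmod4$. Take $F=\inn D_0$ and remove all free cells by Algorithm 2. This gives a pair $(D,\emptyset)$, whose networks are ordinary. Each use of Rule B adds one line and removes two free cells, so $D$ has $\theta_n$ lines. By Lemma \ref{lem:rules}, its Kron reduction map is dominant and generically finite. This proves both existence claims.

Suppose $n\equiv0,3\pmod4$, so that $\binom{n-1}2$ is odd. Take $D_0$ in normal form. Clear all its gaps, and then remove the free cells of $T$, whose order is $n-2\equiv2,1\pmod4$. No step requires $t$ to be free, and $t$ is still a triangle at the end.
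\begin{itemize}
\item For part 1, start with $F=\inn D_0\setminus\{t\}$. We end with no free cell and $\lfloor\theta_n\rfloor$ lines. The response map is a dominant generically finite map followed by an injective one, so it is generically finite.
\item For part 2, start with $F=\inn D_0$ and finish by applying Rule C to $t$. We end with no free cell and $\lceil\theta_n\rceil$ lines. The response map is a composition of dominant maps, so its image contains a generic matrix.
\end{itemize}

\emph{The graph in part 3.} Put $D_0$ in normal form, put its inner core in normal form, and continue in this way. The $j$th pair of verticals crosses $n-2j$ wires. Put $g_j:=\lfloor n/2\rfloor-j$. Add a crossing of this pair just below each of the wires $2,4,\dots,2g_j$. The resulting diagram $D$ has
\[
\binom n2+\sum_jg_j=\binom n2+\binom{\lfloor n/2\rfloor}2
\]
crossings. It contains the words $s(RRs)^{g_j}$ in disjoint subdiscs.

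Flips and merges inside these subdiscs turn $s(RRs)^{g_j}$ into $sR^{2g_j}$, and so turn $D$ into $D_0$. They are defined on a dense open set of ordinary networks. They preserve the response of each subdisc and leave all other lines unchanged. By Theorem \ref{thm:reverse}, $\bar Y$ determines the resulting extended network on $D_0$. It therefore determines the response of each subdisc and all the other lines. By Lemma \ref{lem:bowtie}, Kron reduction is injective on a dense open set $U$ of ordinary networks on $D$.

Finally, the complement of $U$ has smaller dimension than $U$. Its image thus has smaller dimension than the image of $U$. Hence a generic network in $U$ does not share its Kron reduction with a network outside $U$ either.
\end{proof}

\begin{remark}[The extension is as small as possible]
By part 2, the Kron reductions of ordinary planar three-phase networks are dense in $\cY_n$. The same holds for the passive ones, which are Zariski dense among ordinary networks. Any algebraic family of equivalents for them needs $\dim\cY_n$ parameters. Extended networks on a complete diagram have exactly this number.
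\end{remark}

\begin{remark}[Scope of Theorem \ref{thm:count}]
Part 1 allows finitely many solutions. The largest number of lines compatible with generic \emph{uniqueness} lies between the numbers in parts 3 and 1, which are asymptotic to $5n^2/8$ and $3n^2/4$. We do not determine it, and we do not classify the identifiable graphs. We also do not claim that the local moves preserve passivity.
\end{remark}

\subsection{Appendix: rational maps}
\label{sec:appendix}

We use the following standard facts about complex varieties \cite{Shafarevich}. Let $g:Z\to Z'$ be a regular map between irreducible varieties. For a rational map, replace $Z$ by a dense open set on which it is regular.
\begin{enumerate}
\item Every component of every nonempty fiber has dimension at least $\dim Z-\dim\overline{g(Z)}$. Equality holds for the fiber through a generic point.
\item Consequently, if some fiber has dimension at most $\dim Z-\dim Z'$ at one of its points, then $g$ is \emph{dominant}, that is, it has dense image. If moreover $\dim Z=\dim Z'$, its generic fibers are finite.
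\item The image of a dominant map contains a dense open set. A dominant map that is injective on a dense open set is birational.
\end{enumerate}

\end{document}
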